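\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Att}{\mathcal{A}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\e}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\avg}[1]{\langle #1\rangle_\e}

\title{Degrees needed for tight sum-of-squares bounds in dissipative systems with controllable additive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stationary expectations in polynomial stochastic systems can be bounded above and below by sum-of-squares programs that search for a storage function of degree $d$. We study how large $d$ must be when the noise is additive and has strength $\e\le1$. We assume a Kalman-type controllability condition and a sum-of-squares certificate of dissipativity. The state space is all of $\R^n$, and the drift need not be a gradient. Once $d\ge C/\e$, the gap between the bounds is at most $\exp[-c(\e d)^a/\e]$ for some $a>0$. If the noise is nondegenerate and the leading part of the drift points strictly inward, the gap is at most $e^{-cd}$. When the deterministic chain recurrent set consists of finitely many hyperbolic fixed points and periodic orbits, we also find the limits of the bounds as $\e\to0$ for all degrees between $(\log\frac1\e)^s$, $s>1$, and $c/\e$. These limits are the largest and smallest time averages on the stable orbits. In such systems saddles are therefore overcome at nearly logarithmic degree, whereas choosing between attractors requires degree of exact order $1/\e$. The assumptions are verified for the van der Pol oscillator, and a double-well example shows that the rate $e^{-cd}$ cannot be improved in general.
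\end{abstract}

\section{Introduction}

Many questions about a noisy dynamical system concern only a few of its long-time statistics. These can be expensive to sample, especially when the noise is weak and transitions between attractors are rare. It is then attractive to enclose them between bounds deduced from the equations of motion. Consider
\begin{equation}\label{E:SDE}
dX_t=f(X_t)\,dt+\sqrt{2\e}\,\sigma\,dB_t,\qquad X_t\in\R^n,\quad 0<\e\le1,
\end{equation}
where $f$ is a polynomial vector field of degree $m\ge1$, $\sigma$ is a constant matrix, and $B_t$ is a standard vector Wiener process. The generator is
\[
\LL V=\e\,\Delta_DV+f\cdot\nabla V,\qquad \Delta_DV=\nabla\cdot(D\nabla V),\qquad D=\sigma\sigma^T .
\]
Let $\avg\phi$ be the stationary expectation of a polynomial $\phi$. Building on~\cite{CGHP}, Fantuzzi, Goluskin, Huang and Chernyshenko showed that $\avg\phi\le U$ whenever $\LL V+\phi\le U$ for a \emph{storage function} $V$ of moderate growth, and likewise for lower bounds~\cite[Proposition~3]{FGHC}; see also~\cite{GZ}. With $\Sigma$ denoting the sum-of-squares (SoS) polynomials, this led them to the semidefinite programs
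\begin{equation}\label{E:Programs}
\begin{aligned}
U_d(\e)&=\inf\{U:\ U-\phi-\LL V\in\Sigma,\ \deg V\le d\},\\
L_d(\e)&=\sup\{L:\ \LL V+\phi-L\in\Sigma,\ \deg V\le d\}.
\end{aligned}
\end{equation}
Their proposition says that these bounds are valid. Our aim is a quantitative converse that says when they are tight.

The first difficulty is that the state space is unbounded. On compact sets, storage functions give sharp bounds for deterministic systems~\cite{TGD}, and the SoS relaxations converge, without a general rate, for both deterministic and stochastic systems~\cite{Lakshmi,KHM}. Those convergence proofs use Putinar's Positivstellensatz, which does not apply on $\R^n$. The moment problems dual to~\eqref{E:Programs} are studied in~\cite{Kuntz}, where convergence is proved for a special class related to Lyapunov exponents and observed numerically in other cases. For a different problem, the exit location of an elliptic diffusion, algebraic rates are known~\cite{STL}, as is a superalgebraic rate on a ball~\cite{ST}. On $\R^n$, a hierarchy with rational certificates converges to the cumulant generating function of reversible dynamics~\cite{CS}.

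The second difficulty is weak noise. It was found in~\cite{FGHC} that an unstable deterministic orbit can spoil bounds of fixed degree as $\e\to0$. A logarithmic storage function was introduced there to deal with repelling fixed points. Saddles were left open, and they were expected to need prohibitively large degrees.

We prove three results under the controllability and dissipativity assumptions (H1) and (H2) stated in \S\ref{S:Setting}. All concern the programs~\eqref{E:Programs} without modification.
\begin{enumerate}
\item For some $a>0$, the gap $U_d-L_d$ is at most $\exp[-c(\e d)^a/\e]$ whenever $d\ge C/\e$ (Proposition~\ref{P:Rate}). The deterministic dynamics may be chaotic or multistable.
\item For any $s>1$, degree $(\log\frac1\e)^s$ suffices to remove, as $\e\to0$, the influence of every unstable hyperbolic fixed point or periodic orbit that is isolated from other recurrence (Proposition~\ref{P:Saddle}). Saddles are included.
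\item Degree $c/\e$ does not suffice to remove the influence of a transitive attractor, however improbable it is (Proposition~\ref{P:Lower}). The threshold in the first result therefore has the optimal order in general.
\end{enumerate}
It is classical that the true stationary distribution avoids unstable orbits under suitable conditions~\cite{FW,HJLY}. The content of the second result is the degree at which a SoS program can certify this.

Our running example is the one used in~\cite{FGHC}, the van der Pol oscillator with a random force,
\begin{equation}\label{E:VDP}
dx=y\,dt,\qquad dy=[\mu(1-x^2)y-x]\,dt+\sqrt{2\e}\,dB_t,\qquad \mu>0,
\end{equation}
with $\phi=x^2+y^2$. Section~\ref{S:Setting} gives the assumptions and a substitute for compactness. The three results are derived in \S\S\ref{S:Rate}--\ref{S:Lower}, and \S\S\ref{S:Future}--\ref{S:Conclusions} discuss their scope. The lemmas are proved in the appendices.

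\section{Bounds for dissipative stochastic systems}\label{S:Setting}

The letters $C,c$ denote positive constants that may change from line to line. They may depend on the system and on $\phi$, but not on $\e$ or on the integers $d,k,N$. We write $\Phi_t$ for the flow of $f$, $P_t$ for the semigroup of~\eqref{E:SDE}, and $\BB(x,\rho)$ for a ball. For polynomials, $p\preceq q$ means $q-p\in\Sigma$. This relation can be multiplied by elements of $\Sigma$.

\begin{itemize}
\item[(H1)] $f(x)=Ax+\sigma g(x)$ for a polynomial map $g$ and a matrix $A$ such that $[\sigma,A\sigma,\dots,A^{n-1}\sigma]$ has rank $n$.
\item[(H2)] There are a polynomial $W$, integers $\nu\ge1$ and $j\ge0$, and constants $C_0\ge1$ and $0<b<2$ such that
\begin{gather*}
1\preceq W,\qquad |x|^2\preceq W^\nu,\qquad \Delta_DW\preceq C_0,\qquad \nabla W\cdot D\nabla W\preceq C_0W,\\
W^{j}\,(Wf\cdot\nabla W+tW)\preceq C_0\,t^{1+b}\,W^{j}\qquad\text{for every }t\ge1 .
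\end{gather*}
\end{itemize}

Assumption (H1) holds with $A=0$ if $\sigma$ has rank $n$. It also holds for second-order equations with noise in every acceleration. We may take $\deg g\le m$.

Assumption (H2) is a SoS form of the estimate $f\cdot\nabla W\le C-cW^{1/b}$. It holds with $W=C+2|x-x_0|^2$ and $b=1$ if $(x-x_0)\cdot f$ is a quadratic polynomial with negative definite quadratic part, as in the Lorenz system.

We call the system \emph{strongly dissipative} if $\sigma$ has rank $n$ and $x\cdot f\le C-c|x|^{m+1}$. Then $m$ is odd, and (H2) holds with
\begin{equation}\label{E:Strong}
W=1+|x|^2,\qquad \nu=1,\qquad b=2/(m+1).
\end{equation}
Indeed, for suitable constants $C-cW^{(m+1)/2}-f\cdot\nabla W$ has a positive definite homogenization. By Reznick's theorem~\cite{Reznick}, its product with some power of $1+|x|^2$ lies in $\Sigma$. What remains is Young's inequality in the single variable $W$. Here and below we use the fact that $h(W)\in\Sigma$ whenever $h$ is a polynomial that is non-negative on $[0,\infty)$, because $h(w)=s_0(w)+ws_1(w)$ with $s_0,s_1$ SoS.

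\paragraph{Moment estimates.}
Let $k>j$, and put $t=2C_0(1+\e k)$ and $R_k=2C_0t^b$. By (H2),
\[
\LL W^{k+1}=(k+1)W^{k-1}\big[Wf\cdot\nabla W+\e W\Delta_DW+\e k\nabla W\cdot D\nabla W\big]
\preceq\tfrac{(k+1)t}{2}\,W^{k-1}(R_k-W).
\]
Since $kw^{k-1}(R_k-w)\le R_k^k-w^k$ for $w\ge0$,
\begin{equation}\label{E:Drift}
\LL W^{k+1}\preceq\kappa_k(R_k^k-W^k),\qquad 1\le\kappa_k\le2C_0(1+\e k).
\end{equation}
By It\^o's formula and stopping, solutions do not explode, and
\begin{gather}
P_tW^{k+1}+\int_0^tP_sW^k\,ds\le W^{k+1}+\kappa_kR_k^k\,t\qquad(t\ge0),\label{E:Ito}\\
\Prob_x\Big(\sup_{t\le1}W(X_t)\ge w\Big)\le\big(W(x)^{k+1}+\kappa_kR_k^k\big)/w^{k+1}.\label{E:Exit}
\end{gather}
Stationary distributions exist by the Krylov--Bogolyubov argument, and~\eqref{E:Drift} implies $\avg{W^k}\le R_k^k$ for each of them~\cite{GZ}. Hence $\avg{\LL V}=0$ for every polynomial $V$. Appendix~\ref{A:Poisson} shows that the stationary distribution is unique and has a density. Deterministic trajectories are bounded, since $f\cdot\nabla W\le C_0/W-1$.

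\paragraph{The dual programs.}
Let $d'$ be the largest even integer not exceeding $d$, and suppose $d'\ge\deg\phi$. Let $\MM_d$ be the set of linear functionals $\ell$ on polynomials of degree at most $d'$ that are non-negative on squares and satisfy $\ell(1)=1$ and $\ell(\LL V)=0$ for $\deg V\le d'-m$. The stationary distribution defines an element of $\MM_d$ whose moment matrix is positive definite. Slater's condition therefore holds, and semidefinite duality gives
\begin{equation}\label{E:Dual}
\inf_{\ell\in\MM_d}\ell(\phi)\le L_d\le\avg\phi\le U_d\le\sup_{\ell\in\MM_d}\ell(\phi).
\end{equation}
By~\eqref{E:Drift}, every $\ell\in\MM_d$ satisfies
\begin{equation}\label{E:Moments}
\ell(W^k)\le R_k^k\qquad(j<k\le cd).
\end{equation}
Each fixed polynomial $p$ satisfies $p^2\preceq CW^i$ for some $i$. Thus $\ell(p^2)$ is bounded uniformly in $\e$, $\ell$ and large $d$.

The functionals in $\MM_d$ need not come from measures. The next lemma, proved in Appendix~\ref{A:Local}, shows that they nevertheless behave much like measures on a cube. Put
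\[
r_k=2(2e^2R_k)^{\nu/2},\qquad Q_k=[-r_k,r_k]^n,\qquad \|p\|_k=\sup_{Q_k}|p| .
\]

\begin{lemma}\label{L:Local}
Assume {\rm(H2)}. There are constants $C,\gamma_1$ such that, if $j<k\le N$ and $d\ge Ck(N/k)^{\gamma_1}$, then there is a polynomial $\chi\in\Sigma$ for which every $\ell\in\MM_d$ satisfies
\begin{subequations}
\begin{align}
|\ell(\chi p)|&\le C(1+\deg p)^n\|p\|_k&&\text{if }\deg p\le2N+m+\deg\phi,\label{E:LocA}\\
|\ell(\chi\LL p)|&\le CN^Ce^{-k}\|p\|_k&&\text{if }\deg p\le N,\label{E:LocB}\\
\ell\big((1-\chi)^2\big)&\le Ce^{-2k}.\label{E:LocC}
\end{align}
\end{subequations}
All arguments of $\ell$ here have degree at most $d'$.
\end{lemma}

\paragraph{Example: dissipativity of the van der Pol oscillator.}
System~\eqref{E:VDP} is a second-order equation, so (H1) holds. To check (H2), let $z=y+\mu(x^3/3-x)$, which obeys $\dot z=-x$ along the flow, and set
\[
W=K_1\big[K_0+z^2-xz+x^2+\mu(x^4/12-x^2/2)\big],\qquad \Theta=1+z^2+x^4 .
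\]
Non-negative polynomials in one variable are SoS, so $c\Theta\preceq W/K_1\preceq C\Theta$ when $K_0$ is large. Also $x^2+y^2\preceq C\Theta^2$ and $\partial_yW=K_1(2z-x)$. The first line of (H2) follows with $\nu=2$ when $K_1$ is large. Next,
\[
f\cdot\nabla W=K_1\big[-y^2-\tfrac{2\mu}3x^4+(2\mu+1)x^2\big]\preceq C-c(y^2+x^4).
\]
Hence $Wf\cdot\nabla W+tW\preceq Ct\Theta-c\,\Xi$ for $t\ge1$, where $\Xi=z^2y^2+z^2x^4+x^8$. The identity $z^2=zy+\frac\mu3zx^3-\mu zx$ gives $z^2\preceq2zy+\frac{2\mu}3zx^3+\mu^2x^2$. Completing squares, we find for any $\kappa>0$ that
\[
t\Theta\preceq\kappa(z^2y^2+z^2x^4)+C_\kappa t^2(1+x^2)+tx^4\preceq\kappa\,\Xi+C'_\kappa t^{8/3}.
\]
Taking $\kappa$ small proves (H2) with $j=0$ and $b=5/3$.

\section{Convergence of the bounds at every noise strength}\label{S:Rate}

Let $\tilde\phi=\phi-\avg\phi$. As noted in~\cite{FGHC}, a perfect storage function solves the Poisson equation $\LL V+\tilde\phi=0$. Following the general strategy of~\cite{STL,ST}, we approximate the solution by a polynomial and then control the residual. Metastability can make the solution as large as $e^{C/\e}$. However, it is close to an analytic function, so this size costs only $O(1/\e)$ in the degree. The precise statement is proved in Appendices~\ref{A:Poisson} and~\ref{A:Approx}.

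\begin{lemma}\label{L:Approx}
Assume {\rm(H1)} and {\rm(H2)}. There are constants $C$ and $\gamma_2\ge0$ such that, for each integer $k\ge C/\e$, some polynomial $p$ of degree at most $N=\lceil Ck(\e k)^{\gamma_2}\rceil$ satisfies
\[
\|p\|_k\le k^Ce^{C/\e},\qquad \|\LL p+\tilde\phi\|_k\le k^Ce^{C/\e-k/3}.
\]
For strongly dissipative systems one can take $\gamma_2=0$.
\end{lemma}

Take these $p$ and $N$, and put $a=1/(1+\gamma_1\gamma_2)$. Lemma~\ref{L:Local} applies if $\e d\ge C(\e k)^{1/a}$. For $\ell\in\MM_d$ we write
\[
\ell(\tilde\phi)=\ell\big((1-\chi)\tilde\phi\big)+\ell\big(\chi(\LL p+\tilde\phi)\big)-\ell(\chi\LL p).
\]
The first term is $O(e^{-k})$ by~\eqref{E:LocC} and the Cauchy--Schwarz inequality. The other two are controlled by~\eqref{E:LocA} and~\eqref{E:LocB}. Therefore
\[
|\ell(\tilde\phi)|\le k^Ce^{C/\e-k/3}\le\tfrac12e^{-k/4}
\]
as soon as $\e k$ exceeds a sufficiently large constant. When $\e d$ is large, $k=\lfloor c(\e d)^a/\e\rfloor$ meets both requirements. In view of~\eqref{E:Dual} we have proved the following.

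\begin{proposition}\label{P:Rate}
Assume {\rm(H1)} and {\rm(H2)}, and let $\phi$ be a polynomial. There are constants $C,c>0$ and $a\in(0,1]$ such that, for all $\e\in(0,1]$ and $d\ge C/\e$,
\[
L_d(\e)\le\avg\phi\le U_d(\e),\qquad U_d(\e)-L_d(\e)\le\exp\big[-c(\e d)^a/\e\big].
\]
For strongly dissipative systems $a=1$, so the gap is at most $e^{-cd}$.
\end{proposition}

\paragraph{Example: stochastic bounds for the van der Pol oscillator.}
The polynomial programs solved numerically in~\cite[\S4]{FGHC} converge to $\avg{x^2+y^2}$ for all $\mu>0$ and $\e\in(0,1]$. At fixed $\e$, the degree needed for accuracy $\delta$ is at most polynomial in $\log\frac1\delta$.

\section{Bounds for systems with saddles}\label{S:Saddle}

Much smaller degrees suffice to exclude unstable orbits. Let $\RR$ be the chain recurrent set of the flow~\cite{Conley,HS}. It is closed and contains the support of every invariant probability measure. By an \emph{isolated unstable orbit} we mean a hyperbolic fixed point or periodic orbit $\Gamma$ that has at least one unstable direction and has a neighborhood meeting $\RR$ only in $\Gamma$.

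The idea is to use a storage function $\Psi/\e$ in which $\Psi$ does not depend on $\e$. If $f\cdot\nabla\Psi\ge0$, then $\LL(\Psi/\e)\ge\Delta_D\Psi$, so diffusion survives the limit $\e\to0$ without any boundary layer. At the saddle $\dot u=u$, $\dot v=-v$, for instance, $\Psi=u^2-\kappa v^2$ increases along both invariant manifolds, and its Laplacian is positive if $0<\kappa<1$.

We need a global version of $\Psi$ that is well approximated by polynomials. For $s_1>1$, the Gevrey class $G^{s_1}$ consists of the smooth functions that locally obey $|\partial^\alpha h|\le C^{1+|\alpha|}(\alpha!)^{s_1}$. It contains analytic functions and bump functions, and it is closed under products, composition, differentiation and integration. The following lemma is proved in Appendix~\ref{A:Psi}.

\begin{lemma}\label{L:Psi}
Assume {\rm(H1)} and {\rm(H2)}. Let $\Gamma$ be an isolated unstable orbit in the interior of a closed cube $Q$, and let $s_1>1$. There are functions $\Psi,h_1,\dots,h_J$, of class $G^{s_1}$ near $Q$, such that $f\cdot\nabla\Psi=\sum h_i^2$ on $Q$, $\Delta_D\Psi=0$ on $(\RR\cap Q)\setminus\Gamma$, and $\Delta_D\Psi$ has a positive time average on $\Gamma$.
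\end{lemma}

Fix $1<s_1<s_2<s$. Consider any sequence of $\e\to0$, of degrees $d\ge(\log\frac1\e)^s$, and of functionals $\ell\in\MM_d$. By~\eqref{E:Moments}, a subsequence converges on every polynomial. The limit $\ell_\infty$ is non-negative on squares and obeys $\ell_\infty(x_i^{2k})\le C^k$. Nussbaum's theorem~\cite{Nussbaum} says that such a functional has a representing measure if $\sum_k\ell_\infty(x_i^{2k})^{-1/2k}=\infty$ for each $i$. So $\ell_\infty$ is integration against a probability measure $\mm$, and the moment bound makes its support compact.

We have $\int f\cdot\nabla p\,d\mm=0$ for polynomials $p$, and hence for all $C^1$ functions. Applying this to $p\circ\Phi_t$ shows that $\mm$ is invariant. We claim that $\mm(\Gamma)=0$ for every isolated unstable orbit $\Gamma$.

For small $\e$, Lemma~\ref{L:Local} applies with $k=N=\lceil(\log\frac1\e)^{s_2}\rceil$. Since $\e k\le1$, a single cube $Q=[-r,r]^n$ contains $Q_k$, $\Gamma$ and the support of $\mm$ in its interior. Take $\Psi$ and $h_i$ from Lemma~\ref{L:Psi}, and let $p_l$ be the Chebyshev series of $\Psi$ on $Q$, truncated at degree $l$. The function $\Psi(r\cos\theta_1,\dots,r\cos\theta_n)$ is periodic and Gevrey, so its Fourier coefficients are $O(\exp(-c|\alpha|^{1/s_1}))$. Thus
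\begin{equation}\label{E:Gevrey}
\|\Psi-p_l\|_{C^2(Q)}\le C\exp(-c\,l^{1/s_1}).
\end{equation}
Let $H_i$ be the corresponding truncation of $h_i$ at degree $N$. Because $s_2>s_1$, the norm $\|f\cdot\nabla p_N-\sum H_i^2\|_k$ decays faster than any power of $\e$. Since $\chi\sum H_i^2\in\Sigma$, estimate~\eqref{E:LocA} gives $\ell(\chi f\cdot\nabla p_N)\ge-o(\e)$. On the other hand, $\ell(\chi\LL p_N)=o(\e)$ by~\eqref{E:LocB}. Subtracting and dividing by $\e$,
\[
\ell(\chi\Delta_Dp_N)\le o(1).
\]
Now fix $l_0$. By~\eqref{E:LocA} and~\eqref{E:Gevrey}, applied to each $p_{l+1}-p_l$,
\[
|\ell(\chi\Delta_D(p_N-p_{l_0}))|\le C\sum_{l\ge l_0}l^n\exp(-c\,l^{1/s_1}).
\]
By~\eqref{E:LocC}, $\ell(\chi\Delta_Dp_{l_0})\to\int\Delta_Dp_{l_0}\,d\mm$. Letting first $\e\to0$ and then $l_0\to\infty$ yields $\int\Delta_D\Psi\,d\mm\le0$. By Lemma~\ref{L:Psi} and invariance, this integral is a positive multiple of $\mm(\Gamma)$. The claim follows. Applying it to functionals that nearly attain the extrema in~\eqref{E:Dual} gives the second result.

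\begin{proposition}\label{P:Saddle}
Assume {\rm(H1)} and {\rm(H2)}. Let $\mathcal I$ be the set of invariant probability measures of $\dot x=f(x)$ that give zero mass to every isolated unstable orbit. If $s>1$ and $d(\e)\ge(\log\frac1\e)^s$, then
\[
\inf_{\mm\in\mathcal I}\int\phi\,d\mm\le\liminf_{\e\to0}L_{d(\e)}(\e)\le\limsup_{\e\to0}U_{d(\e)}(\e)\le\sup_{\mm\in\mathcal I}\int\phi\,d\mm .
\]
\end{proposition}

Unlike the vanishing-noise method of~\cite{FGHC}, this does not require the unstable orbits to be located in advance, and it assumes no bound on the stationary density.

\paragraph{Example: the van der Pol oscillator with weak noise.}
Here $\RR$ consists of the repelling origin and the limit cycle. At degree $(\log\frac1\e)^s$, both bounds tend to the average of $x^2+y^2$ on the cycle, and hence so does $\avg{x^2+y^2}$.

Some growth of the degree is necessary: $L_d(\e)\to0$ for fixed $d$, as stated in~\cite{FGHC}. To prove this, note that $L_d\ge0$, and suppose that $\LL V+\phi\ge L>0$ along a sequence $\e\to0$, with $\deg V\le d$ and $V(0)=0$. At the origin this reads $\e\,\partial_y^2V(0)\ge L$, so the coefficients of $V$ are unbounded. Normalizing them and passing to a limit gives a nonconstant polynomial $V_\infty$ with $f\cdot\nabla V_\infty\ge0$. It must be constant on the cycle, which is impossible because the cycle lies on no algebraic curve~\cite{Odani}.

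\section{Bounds for systems with several attractors}\label{S:Lower}

We now show that a stable set cannot be excluded cheaply, even if the SoS constraint is weakened to pointwise non-negativity. By a \emph{transitive attractor} we mean an asymptotically stable compact invariant set $\Att$ that is the $\omega$-limit set of some $z\in\Att$. Let $\phi^-(\Att)$ and $\phi^+(\Att)$ be the minimum and maximum of $\int\phi\,d\mm$ over invariant probability measures on $\Att$. The argument compares the small probability of escaping from $\Att$ with the largest growth available to a polynomial of degree $d$.

\paragraph{Fixing the degree.}
Let $\OO$ be a bounded open neighborhood of $\Att$, let $\|\cdot\|$ be the supremum norm on $\OO$, and let $\theta$ be the exit time from $\OO$. Choose $r_0,r_1>0$ so that $\KK=\{\operatorname{dist}(\cdot,\Att)\le r_0\}$ is attracted uniformly to $\Att$ and its forward orbit stays at least $2r_1$ away from the complement of $\OO$. Choose $T_0$ so that $\Phi_t\KK$ lies within $r_0/2$ of $\Att$ for $t\ge T_0$.

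By Gronwall's inequality and Gaussian tail bounds, $X_t$ stays within any fixed distance of the flow for any fixed time, except with probability $O(e^{-c/\e})$. We apply this on successive intervals with lengths in $[T_0,2T_0]$. It gives $c_0>0$, independent of $T$, such that
\begin{equation}\label{E:Leak}
\Prob_x(\theta\le T\text{ or }X_T\notin\KK)\le CTe^{-10c_0/\e}\qquad(x\in\KK,\ T\ge T_0).
\end{equation}
Put $\alpha=e^{-c_0/\e}$. Let $C_1$ be the constant of Lemma~\ref{L:Spread} in Appendix~\ref{A:Poisson} for starting points in $\OO$. Fix $\rho<\min(1,r_0)$ with $C_1\rho<r_1$ and $2C_1\rho^2<c_0$. Call a Borel set \emph{large} if it lies in $\BB=\BB(z,\rho/2)$ and has at least half its volume.

The Remez inequality of~\cite{BG} states that $\sup_K|p|\le(4n|K|/|E|)^{\deg p}\sup_E|p|$ for a convex body $K$ and a measurable $E\subset K$. Hence there is $c_1>0$ such that
\begin{equation}\label{E:Remez}
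\sup_E|p|\ge\alpha\|p\|\qquad\text{if $E$ is large and }\deg p\le2c_1/\e .
\end{equation}

\paragraph{Reaching large sets.}
Fix $\delta>0$ and let $L=\phi^+(\Att)+\delta$. Limits of long time averages started in $\KK$ are invariant measures on $\Att$. So there is $T_1\ge T_0$ such that
\begin{equation}\label{E:T1}
\operatorname{dist}(\Phi_tx,\Att)<\rho/4,\qquad \int_0^t[L-\phi(\Phi_sx)]\,ds\ge2\qquad(x\in\KK,\ t\ge T_1).
\end{equation}
Choose a finite $\rho/4$-net $\{z_i\}$ of $\Att$ on the forward orbit of $z$, and times $t_i\ge2$ with $|\Phi_{t_i}z_i-z|<\rho/4$. By continuity there are $\rho'\in(0,\rho/4)$ and $s_0\in(0,1)$ such that $|\Phi_ty-z|<\rho/4$ whenever $|y-z_i|\le\rho'$ and $t\in[t_i-s_0,t_i]$. Given $x\in\KK$, pick $i$ with $|\Phi_{T_1+1}x-z_i|<\rho/2$, and set $T=T(x)=T_1+1+t_i$. For small $\e$ we claim that
\begin{equation}\label{E:Reach}
\Prob_x(X_t\in E,\ \theta>t)\ge\alpha\qquad\text{if $E$ is large and }t\in[T-s_0,T].
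\end{equation}
Indeed, the event occurs if the process does four things in turn:
\begin{enumerate}
\item it follows the flow closely until time $T_1$;
\item it moves into $\BB(z_i,\rho')$ in unit time, as in Lemma~\ref{L:Spread};
\item it follows the flow closely until time $t-1$;
\item it moves into $E$ in unit time, as in Lemma~\ref{L:Spread}.
\end{enumerate}
In the second and fourth stages the target lies within $\rho$ of the deterministic endpoint, and the path stays in $\OO$ because $C_1\rho<r_1$. By the Markov property the probability is at least $\frac14e^{-2C_1\rho^2/\e}\ge\alpha$.

\paragraph{The obstruction.}
Suppose that $\deg V\le c_1/\e$ and that $S=\LL V+\phi-L\ge0$ on $\OO$. For small $\e$, inequality~\eqref{E:Remez} applies to both $V$ and $S$. Also, the probability in~\eqref{E:Leak} is at most $\alpha^9$ for each of the finitely many values of $T(x)$.

Add a constant to $V$ so that $0$ is a median of $V$ on $\BB$. Let $x$ maximize $V$ on $\KK$, so $V(x)\ge0$. Dynkin's formula and~\eqref{E:Reach}, with $E=\BB\cap\{V\le0\}$, give
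\begin{equation}\label{E:Dynkin}
I:=\E_x\int_0^{T\wedge\theta}\LL V(X_t)\,dt=\E_xV(X_{T\wedge\theta})-V(x)\le-\alpha V(x)+2\alpha^9\|V\| .
\end{equation}
The same argument applies to $-V$. Since $\|\LL V\|\le\|S\|+C$, we obtain
\[
\alpha^2\|V\|\le\alpha\max_\KK|V|\le C(1+\|S\|)+2\alpha^9\|V\|.
\]
For small $\e$ this gives $\|V\|\le\alpha^{-3}(1+\|S\|)$, and then $I\le2\alpha^6(1+\|S\|)$ by~\eqref{E:Dynkin}.

To bound $I$ from below, write $\LL V=(L-\phi)+S$. By~\eqref{E:T1}, the first part contributes at least $1$ for small $\e$. By~\eqref{E:Remez}, a median of $S$ on $\BB$ is at least $\alpha\|S\|$, so by~\eqref{E:Reach} the second part contributes at least $s_0\alpha^2\|S\|$. Thus
\[
1+s_0\alpha^2\|S\|\le2\alpha^6(1+\|S\|),
\]
which is false for small $\alpha$. Larger values of $L$ are excluded too, and changing the sign of $\phi$ treats upper bounds. Note that $c_1$ was chosen before $\delta$. This proves the third result.

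\begin{proposition}\label{P:Lower}
Assume {\rm(H1)} and {\rm(H2)}. Let $\Att$ be a transitive attractor and $\OO$ a neighborhood of it. There is $c>0$ such that, for each $\delta>0$ and all sufficiently small $\e$, no polynomial $V$ of degree at most $c/\e$ satisfies $\LL V+\phi\ge\phi^+(\Att)+\delta$ on $\OO$, and none satisfies $\LL V+\phi\le\phi^-(\Att)-\delta$ on $\OO$. In particular,
\[
L_d(\e)\le\phi^+(\Att)+\delta,\qquad U_d(\e)\ge\phi^-(\Att)-\delta\qquad\text{for }d\le c/\e .
\]
\end{proposition}

Suppose now that $\RR$ is a finite union of hyperbolic fixed points and periodic orbits. Then each of these is either a transitive attractor or an isolated unstable orbit, and Propositions~\ref{P:Rate}--\ref{P:Lower} combine as follows.

\begin{proposition}\label{P:Regimes}
Assume {\rm(H1)} and {\rm(H2)}, and let $\RR$ consist of finitely many hyperbolic fixed points and periodic orbits. Let $\phi_{\min}$ and $\phi_{\max}$ be the smallest and largest time averages of $\phi$ on the stable ones. There is $c>0$ such that, for every $s>1$,
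\[
L_d(\e)\to\phi_{\min},\qquad U_d(\e)\to\phi_{\max}\qquad\text{as }\e\to0,
\]
uniformly for $(\log\frac1\e)^s\le d\le c/\e$. The least degree for which $U_d-L_d\le\delta$ is therefore at most $(\log\frac1\e)^{1+o(1)}$ if $\delta>\phi_{\max}-\phi_{\min}$. If $0<\delta<\phi_{\max}-\phi_{\min}$, it lies between $c/\e$ and $C/\e$ for all small $\e$.
\end{proposition}

\paragraph{Example: optimality of the rate for a double well.}
Let $n=1$, $\sigma=1$, $f=x-x^3$ and $\phi=x$. This system is strongly dissipative, and $\avg\phi=0$. The gap is at least $2-o(1)$ for $d\le c/\e$. We show that
\begin{equation}\label{E:TwoSided}
e^{-Cd}\le U_d-L_d\le e^{-cd}\qquad\text{for }d\ge C/\e .
\end{equation}
Only the first inequality remains to be proved. Let $h=x^4/4-x^2/2$ and $\varrho=(\e d)^{1/4}\ge1$. Suppose $S=U-x-\LL V\ge0$ with $\deg V\le d$. Since $e^{-h/\e}\LL V=\e(e^{-h/\e}V')'$, we have $\int_\R Se^{-h/\e}=U\int_\R e^{-h/\e}$, and so $\int_{-\varrho}^\varrho S\le Ue^{Cd}$. Expanding $S$ in Legendre polynomials on $[-\varrho,\varrho]$ gives
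\[
|S(z)|\le Ue^{Cd}(1+|z|/\varrho)^{d+2}\qquad(z\in\mathbb C).
\]
Let $\mathcal C$ be the contour running along the axes from $i\infty$ to $0$ to $+\infty$. On it $h$ is real and $h\ge|z|^4/8-1/2$, and the integral of $e^{-h/\e}\LL V$ vanishes. Substituting $u=z^2$ in the first integral below,
\[
1\le\sqrt{\pi\e}\,e^{1/(4\e)}=\int_{\mathcal C}ze^{-h/\e}\,dz=\int_{\mathcal C}(U-S)e^{-h/\e}\,dz\le Ue^{Cd}.
\]
Since $L_d\le0$, this proves~\eqref{E:TwoSided}.

\section{Future directions}\label{S:Future}

We have not optimized the exponent $a$ outside the strongly dissipative case, and we do not know whether convergence is exponential for the van der Pol oscillator. Nor do we have a lower bound matching the nearly logarithmic degree in Proposition~\ref{P:Saddle}. That proposition does not remove chaotic saddles or saddles embedded in an attractor, such as the origin of the Lorenz system. For those we have only the sufficient degree $C/\e$ of Proposition~\ref{P:Rate}. Multiplicative noise is not covered, and neither is degenerate noise that violates (H1).

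\section{Conclusions}\label{S:Conclusions}

Under (H1) and (H2), the stochastic bounds of~\cite{FGHC} become tight with polynomial storage functions and global SoS constraints, at a rate that is at least stretched-exponential in the degree. When the recurrent dynamics consist of finitely many hyperbolic fixed points and periodic orbits, the main cost of weak noise comes from competing attractors and not from saddles. Even that cost is only a degree of order $1/\e$. In fixed dimension the semidefinite programs then have size polynomial in $1/\e$, although transitions between the attractors take exponentially long.

\appendix

\section{Localization of the dual functionals}\label{A:Local}

We prove Lemma~\ref{L:Local}. Put $w=W/(e^2R_k)$, $N_1=2N+m+\deg\phi+2\deg W$ and $N_2=n\nu N_1$. The Chebyshev polynomials obey $T_i(s)^2\le1+(2s)^{2N_1}$ for real $s$ and $i\le N_1$, and $(2x_l/r_k)^2\preceq(w/2)^\nu$. For $|\alpha|\le N_1$, the products $T_\alpha=\prod_lT_{\alpha_l}(x_l/r_k)$ therefore satisfy
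\[
T_\alpha^2\preceq F(w):=\big(1+(w/2)^{\nu N_1}\big)^n .
\]
Here $F\le2^n$ on $[0,2]$ and $F\le w^{N_2}$ on $[2,\infty)$. The Chebyshev coefficients of a polynomial $p$ are at most $2^n\|p\|_k$ in modulus, and $\ell(uT_\alpha)^2\le\ell(u^2T_\alpha^2)$. For a polynomial $u=u(w)$ and $\deg p\le N_1$, it follows that
\begin{equation}\label{E:Cheb}
|\ell(up)|\le2^n(1+\deg p)^n\|p\|_k\;\ell(u^2F)^{1/2},
\end{equation}
provided $d'\ge\deg(u^2F)$. This reduces the problem to one variable.

We construct the cutoff by Jackson approximation followed by amplification, a device used in~\cite{DGJSV}. Let $H\ge4$, to be chosen later, and let $M=\lceil2N_2\log H\rceil$, so that $e^{-2M}H^{N_2}\le e^{-2k}$. Apply Jackson's theorem to an even Lipschitz function of $s=\pm\sqrt w$ on $[-\sqrt H,\sqrt H]$. It gives a polynomial $p_0:[0,H]\to[0,1]$ of degree $O(\sqrt H)$ with $p_0\ge3/4$ on $[0,1]$ and $p_0\le1/4$ on $[2,H]$. Set
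\[
\chi_0=\bigg[\sum_{i>8M}\binom{16M}{i}p_0^{\,i}(1-p_0)^{16M-i}\bigg]^2,\qquad q=\deg\chi_0\le CM\sqrt H .
\]
Then $0\le\chi_0\le1$ on $[0,H]$. By Hoeffding's inequality, $1-\chi_0\le e^{-M}$ on $[0,1]$ and $\chi_0\le e^{-M}$ on $[2,H]$. By Markov's polynomial inequality, $|\chi_0'|$ and $|\chi_0''|$ are at most $4q^4$ on $[1,2]$ and at most $4q^4e^{-M}$ on $[0,1]\cup[2,H]$.

A polynomial of degree at most $q$ that is bounded by $1$ on $[H/2,H]$ is bounded by $(8w/H)^q$ for $w\ge H$, by the extremal property of $T_q$. Put
\[
K=2q+N_2,\qquad Z(w)=w^k+e^{-2k}\big[1+(8w/H)^K\big].
\]
Considering $[0,1]$, $[1,2]$, $[2,H]$ and $[H,\infty)$ in turn, we find for all $w\ge0$ that
\begin{equation}\label{E:Univariate}
\chi_0^2F\le2^n+Z,\qquad \big[(\chi_0')^2+(\chi_0'')^2\big]F\le Cq^8Z,\qquad (1-\chi_0)^2\le2Z .
\end{equation}
These inequalities hold in the order $\preceq$ once $w$ is regarded as a polynomial in $x$.

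By~\eqref{E:Moments}, $\ell(Z)\le3e^{-2k}$ provided that $d\ge CK$ and $8R_K\le HR_k$. Now
\[
R_K/R_k\le(K/k)^b\le C\big[(N/k)\sqrt H\log H\big]^b .
\]
Because $b<2$, the condition $8R_K\le HR_k$ holds with $H=C(N/k)^C$. With this choice $K\le Ck(N/k)^{\gamma_1}$ for some $\gamma_1$, and every polynomial used here has degree at most $CK$.

Let $\chi=\chi_0(w)$. Estimates~\eqref{E:LocA} and~\eqref{E:LocC} follow from~\eqref{E:Cheb} and~\eqref{E:Univariate}. For~\eqref{E:LocB}, expand $\ell(\LL(\chi p))=0$ to get
\[
-\ell(\chi\LL p)=\ell\big(\chi_0'(w)\,[p\LL w+2\e\nabla p\cdot D\nabla w]\big)+\ell\big(\chi_0''(w)\,[\e p\nabla w\cdot D\nabla w]\big).
\]
Both $q$ and $r_k$ are at most $CN^C$. The bracketed polynomials have degree at most $N_1$ and, by Markov's inequality, norm at most $CN^C\|p\|_k$. Another use of~\eqref{E:Cheb} and~\eqref{E:Univariate} completes the proof.

\section{Transition probabilities and the Poisson equation}\label{A:Poisson}

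We assume (H1) and (H2) from here on.

\begin{lemma}\label{L:Spread}
For each $\bar r\ge1$ there is $C_1$ with the following property. If $|x|\le\bar r$, $\rho\le\bar r$, and $E\subset\BB(\Phi_1x,\rho)$ is a Borel set of volume at least $\e^{n/2}$, then
\[
\Prob_x\Big(X_1\in E,\ \sup_{t\le1}|X_t-\Phi_tx|\le C_1\rho\Big)\ge e^{-C_1\rho^2/\e}.
\]
\end{lemma}

\begin{proof}
The volume condition forces $\rho^2/\e\ge c$. Let $dZ=AZ\,dt+\sqrt{2\e}\,\sigma\,dB$ with $Z_0=0$. By the rank condition, $Z_1/\sqrt\e$ is a fixed nondegenerate Gaussian, so $\Prob(Z_1\in E-\Phi_1x)\ge e^{-C\rho^2/\e}$. Also $\Prob(\sup_{t\le1}|Z_t|\ge K\rho)\le Ce^{-cK^2\rho^2/\e}$. Let $\mathcal E$ be the set of paths on $[0,1]$ that end in $E-\Phi_1x$ and have supremum less than $K\rho$. For a large constant $K$ we get $\Prob(Z\in\mathcal E)\ge e^{-C\rho^2/\e}$.

The process $Y_t=X_t-\Phi_tx$ solves the equation for $Z$ with the extra drift $\sigma u_t$, where $u_t=g(X_t)-g(\Phi_tx)$. Until $|Y|$ reaches $K\rho$ we have $|u|\le C\rho$. Girsanov's theorem removes this drift up to that time, using a density $M$ with $\E M^2\le e^{C\rho^2/\e}$. Therefore
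\[
\Prob(Z\in\mathcal E)=\E[M1_{Y\in\mathcal E}]\le e^{C\rho^2/\e}\,\Prob(Y\in\mathcal E)^{1/2}.\qedhere
\]
\end{proof}

The same change of measure, with the stopping radius tending to infinity, shows that $X_1$ has a density. Hence so does every stationary distribution.

\begin{lemma}\label{L:Poisson}
The stationary distribution is unique. The integral $V_*=\int_0^\infty P_t\tilde\phi\,dt$ converges absolutely, $|V_*|\le e^{C/\e}W^C$, and $V_*(X_t)+\int_0^t\tilde\phi(X_s)\,ds$ is a martingale.
\end{lemma}

\begin{proof}
We adapt the argument of Hairer and Mattingly~\cite{HM}. By scaling we may assume $|\phi|\le W^i$ for some $i>j$. Let $Y=W^{i+1}$ and $F=\int_0^2P_tW^i\,dt$. By~\eqref{E:Ito}, $P_2Y+F\le Y+b_0$ with $b_0$ independent of $\e$.

Suppose $F(x)<4b_0$. Then $P_tW^i(x)\le4b_0$ for some $t\le1$. Together with~\eqref{E:Exit}, this places $X_1$ in a fixed ball with probability at least $1/2$. Fix a ball $\BB$ of volume $2$. Lemma~\ref{L:Spread} gives $P_2(x,E)\ge\beta:=e^{-C/\e}$ for all $E\subset\BB$ of volume at least $1$. Every Borel set or its complement contains such an $E$. Hence the total variation norm $\delta(x,y)$ of $P_2(x,\cdot)-P_2(y,\cdot)$, which is always at most $2$, is at most $2-2\beta$ when $F(x)+F(y)<4b_0$.

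Let $h=2Y+2b_0/\beta$, and let $\mathcal V$ be the class of Borel functions with $v(x)-v(y)\le h(x)+h(y)$ for all $x,y$. For $v\in\mathcal V$, subtracting the constant $\sup(v-h)$ makes $|v|\le h$. If $|u|\le F$, then $v'=u+P_2v$ obeys
\begin{align*}
v'(x)-v'(y)&\le F(x)+F(y)+2P_2Y(x)+2P_2Y(y)+(2b_0/\beta)\,\delta(x,y)\\
&\le2Y(x)+2Y(y)+4b_0-F(x)-F(y)+(2b_0/\beta)\,\delta(x,y).
\end{align*}
This is at most $h(x)+h(y)$ whether or not $F(x)+F(y)<4b_0$, so $v'\in\mathcal V$. By induction, $\int_0^{2N}s(t)P_t\phi\,dt\in\mathcal V$ for every $N$ and every measurable $|s|\le1$. Choosing the signs for given $x,y$ yields
\[
\int_0^\infty|P_t\phi(x)-P_t\phi(y)|\,dt\le h(x)+h(y).
\]
Integrating in $y$ against any stationary distribution gives $\int_0^\infty|P_t\tilde\phi|\,dt\le h+\avg h$. The argument applies also to bounded Borel $\phi$, and the integral can be finite for only one value of $\avg\phi$. This proves uniqueness. Finally, Fubini's theorem gives $V_*=P_tV_*+\int_0^tP_s\tilde\phi\,ds$, and the martingale property follows.
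\end{proof}

\section{Polynomial approximation of the Poisson solution}\label{A:Approx}

We prove Lemma~\ref{L:Approx}. The tool is coupling by change of measure, developed for degenerate diffusions in~\cite{GW,WZ}. We use it with a complex starting point.

Let $r=r_k+1$, $Q=[-r,r]^n$ and $S=C_2r^{\nu\deg W/2}\ge C_2r$, where $C_2$ is a large constant. Since $\e k\ge1$, the radius $r$ is comparable to $(\e k)^{b\nu/2}$. We choose a time $\tau\le1$ and a width $\eta\le r$ by
\[
(\tau,\eta)=(1,S^{1-m})\ \text{ in general},\qquad (\tau,\eta)=(S^{1-m},r)\ \text{ if strongly dissipative}.
\]
In the second case we use $A=0$ and~\eqref{E:Strong}, so $r$ and $S$ are comparable to $(\e k)^{1/(m+1)}$. In both cases
\begin{equation}\label{E:Cost}
\eta^2(\tau S^{2m-2}+1/\tau)\le C\e k,\qquad r/\eta\le C(\e k)^{\gamma_2},
\end{equation}
with $\gamma_2=0$ in the second case.

\paragraph{An entire function.}
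There are deterministic paths $h_z,v_z$ on $[0,\tau]$, linear in $z\in\mathbb C^n$ and real for real $z$, with
\[
\dot h_z=Ah_z+\sigma v_z,\quad h_z(0)=z,\quad h_z(\tau)=0,\quad |h_z|\le C|z|,\quad |v_z|\le C|z|/\tau .
\]
For $\tau=1$ this is Kalman's controllability criterion. In the strongly dissipative case take $h_z=(1-t/\tau)z$. Let $X$ start at $0$, let $\theta$ be the first time that $|X|=S$, and define
\begin{gather*}
u_z=g(X+h_z)-g(X)-v_z,\qquad
M_z=\exp\Big[\frac1{\sqrt{2\e}}\int_0^{\tau\wedge\theta}u_z\cdot dB-\frac1{4\e}\int_0^{\tau\wedge\theta}u_z\cdot u_z\,dt\Big],\\
G(z)=\E_0\Big[1_{\theta>\tau}\,M_z\Big(V_*(X_\tau)+\int_0^\tau\tilde\phi(X_t+h_z(t))\,dt\Big)\Big].
\end{gather*}
The dot products are bilinear. The exponent in $M_z$ is a polynomial in $z$ whose coefficients have all exponential moments, because the integrands are bounded. Hence $G$ is entire.

The modulus $|M_z|$ is the mean-one exponential martingale associated with $\operatorname{Re}u_z$, multiplied by $\exp(\frac1{4\e}\int|\operatorname{Im}u_z|^2dt)$. Suppose $|\operatorname{Re}z_i|\le2r$ and $|\operatorname{Im}z_i|\le\eta$ for all $i$. Then
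\[
|\operatorname{Im}u_z|\le|u_z-u_{\operatorname{Re}z}|\le C\eta(S^{m-1}+1/\tau),
\]
so~\eqref{E:Cost} and Lemma~\ref{L:Poisson} give $|G(z)|\le e^{Ck}$.

This region contains the product of the Bernstein ellipses around $[-r,r]$ with parameter $e^{\eta/2r}$. The Chebyshev coefficients of $G$ on $Q$ are therefore at most $2^ne^{Ck-|\alpha|\eta/2r}$. Truncating at a degree $N=O(kr/\eta)$ gives a real polynomial $p$ with $|p-G|\le e^{-k}/2$ on $Q$.

\paragraph{Comparison with $V_*$.}
For real $x$, assumption (H1) gives
\[
d(X+h_x)=f(X+h_x)\,dt+\sigma\big(\sqrt{2\e}\,dB-u_x\,dt\big).
\]
Under the measure with density $M_x$, the process $X+h_x$ thus solves~\eqref{E:SDE} from $x$ until time $\tau\wedge\theta$. Since $h_x(\tau)=0$,
\[
G(x)=\E_x\Big[1_{\{\sup_{t\le\tau}|X_t-h_x(t)|<S\}}\Big(V_*(X_\tau)+\int_0^\tau\tilde\phi(X_t)\,dt\Big)\Big].
\]
Without the indicator, this expectation equals $V_*(x)$.

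Let $x\in Q$, so that $|h_x|\le S/2$ when $C_2$ is large. The indicator can vanish only if $W(X_t)$ reaches $(S/2)^{2/\nu}=(C_2/2)^{2/\nu}r^{\deg W}$. Both $W(x)$ and $R_{4k}$ are $O(r^{\deg W})$. By~\eqref{E:Exit} with $4k$ in place of $k$, this event has probability at most $e^{-4k}$ when $C_2$ is large. The Cauchy--Schwarz inequality, \eqref{E:Ito} and Lemma~\ref{L:Poisson} then give $|G-V_*|\le k^Ce^{C/\e-2k}$ on $Q$. Once $\e k$ is large,
\begin{equation}\label{E:Close}
|p-V_*|\le e^{-k},\qquad |p|\le k^Ce^{C/\e}\qquad\text{on }Q .
\end{equation}
Letting $k\to\infty$ shows in particular that $V_*$ is continuous.

\paragraph{The residual.}
By Markov's polynomial inequality, $\psi=\LL p+\tilde\phi$ has Lipschitz constant at most $k^Ce^{C/\e}$ on $Q$. Let $x\in Q_k$ and $\varrho=e^{-k/3}$. Let $\zeta$ be the minimum of $1$ and the exit time from $\BB(x,\varrho)\subset Q$. Dynkin's formula for $|\cdot-x|^2$ gives $\varrho^2\,\Prob_x(\zeta<1)\le Cr^m\E_x\zeta$, while $\Prob_x(\zeta=1)\le\E_x\zeta$. Hence $\E_x\zeta\ge c\varrho^2r^{-m}$.

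Optional stopping of the continuous martingale in Lemma~\ref{L:Poisson}, together with~\eqref{E:Close}, gives
\[
\Big|\E_x\int_0^\zeta\psi(X_t)\,dt\Big|=\big|\E_x(p-V_*)(X_\zeta)-(p-V_*)(x)\big|\le2e^{-k}.
\]
Therefore $|\psi(x)|\le2e^{-k}/\E_x\zeta+\varrho\,k^Ce^{C/\e}\le k^Ce^{C/\e-k/3}$, as required.

\section{Construction of $\Psi$}\label{A:Psi}

We prove Lemma~\ref{L:Psi}. The local step uses Lyapunov quadratic forms, as in Meyer's energy functions~\cite{Meyer}. The global step uses Conley's theorem.

\paragraph{Near the orbit.}
For $y\in\Gamma$, let $\Pi_u(y)$ and $\Pi_s(y)$ be the unstable and stable projections of the hyperbolic splitting. Both annihilate $f(y)$. Define
\[
\zeta_u(y,\xi)=\int_{-\infty}^0|\nabla\Phi_t(y)\Pi_u\xi|^2dt,\qquad
\zeta_s(y,\xi)=\int_0^\infty|\nabla\Phi_t(y)\Pi_s\xi|^2dt .
\]
Along the linearized flow these forms have derivatives $|\Pi_u\xi|^2$ and $-|\Pi_s\xi|^2$. The projections and the matrices of the forms solve linear differential equations with analytic coefficients along $\Gamma$, so they are analytic in $y$.

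For $x$ near $\Gamma$, let $y$ be the nearest point of $\Gamma$ and let $\xi=x-y$. For $\kappa>0$ define the analytic function $q(x)=(\zeta_u-\kappa\zeta_s)(y,\xi)$. Along trajectories,
\[
\dot y=(1+\lambda)f(y),\qquad \dot\xi=\nabla f(y)\xi-\lambda f(y)+O(|\xi|^2),
\]
where $\lambda=O(|\xi|)$ is a scalar. The forms do not see the direction $f(y)$, and $\xi\perp f(y)$. Near $\Gamma$ we thus have
\[
f\cdot\nabla q=|\Pi_u\xi|^2+\kappa|\Pi_s\xi|^2+O(|\xi|^3)\ge c|\xi|^2 .
\]
In local analytic coordinates in which $\Gamma=\{\xi'=0\}$, Taylor's formula gives $f\cdot\nabla q=\xi'^TM\xi'$ with $M$ analytic and positive definite. Cholesky factorization shows that $f\cdot\nabla q$ is locally a sum of squares of analytic functions.

On $\Gamma$ we have $\Delta_Dq=2\sum_l(\zeta_u-\kappa\zeta_s)(y,\sigma_l)$, where $\sigma_l$ are the columns of $\sigma$. Its time average is positive for small $\kappa$, unless $\Pi_u\sigma\equiv0$ on $\Gamma$. Suppose the latter. Along $\Gamma$, $\dot\Pi_u=J\Pi_u-\Pi_uJ$ with $J=A+\sigma\nabla g$, so $\dot\Pi_u=J\Pi_u-\Pi_uA$. Differentiating $\Pi_uA^i\sigma\equiv0$ then gives $\Pi_uA^{i+1}\sigma\equiv0$. By induction and (H1), $\Pi_u=0$, which contradicts instability. We may therefore fix $\kappa$ so that the average is positive.

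Let $\vartheta\in G^{s_1}$ equal $1$ near $\Gamma$. Take its support in a neighborhood of $\Gamma$ inside $Q$ on which the above statements hold and which meets $\RR$ only in $\Gamma$. A partition of unity by Gevrey squares shows that $\vartheta^2f\cdot\nabla q$ is a finite sum of Gevrey squares. The remaining part of $f\cdot\nabla(\vartheta^2q)$ is $e_0=q\,f\cdot\nabla(\vartheta^2)$, whose support $E$ is compact and disjoint from $\RR$.

\paragraph{Away from the orbit.}
We use the smooth form of Conley's theorem~\cite{Conley,HS}: there is $\Lambda\in C^\infty(\R^n)$ such that $f\cdot\nabla\Lambda>0$ outside $\RR$ and $\Lambda(\RR)$ is nowhere dense. Let $Q'$ be a closed cube containing $Q$ in its interior, and let $x\in E$. Adding a small bump near $x$ achieves $\Lambda(x)\notin\Lambda(\RR)$ and preserves the strict inequality.

Now approximate $\Lambda-\Lambda(x)$ in $C^1(Q')$. By compactness we obtain a polynomial $\lambda_x$ with $\lambda_x(x)=0$, and a number $\delta_x>0$, such that $\{|\lambda_x|\le\delta_x\}\cap Q'$ misses $\RR$ and $f\cdot\nabla\lambda_x>0$ on that set. Let $\beta_x\in G^{s_1}(\R)$ be supported in $(-\delta_x,\delta_x)$ with $\beta_x(0)>0$, and let $\psi_x'=\beta_x^2$. Inside $Q'$, the function $\psi_x(\lambda_x)$ is locally constant near $\RR$. Its derivative along $f$ is the square of the Gevrey function $\beta_x(\lambda_x)(f\cdot\nabla\lambda_x)^{1/2}$, extended by zero, and it is positive at $x$.

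Summing over finitely many $x$ gives a function $\Psi_1$ that is locally constant near $\RR\cap Q$, and for which $S=f\cdot\nabla\Psi_1$ is a sum of Gevrey squares that is positive on $E$. The quotient $e_0/S$, extended by zero, is Gevrey. Take $K>\sup|e_0/S|$ and $\Psi=\vartheta^2q+K\Psi_1$. Then
\[
f\cdot\nabla\Psi=\vartheta^2f\cdot\nabla q+S\,(K+e_0/S)
\]
is a sum of Gevrey squares, because the last factor has a Gevrey square root. Finally, $\Delta_D\Psi$ equals $\Delta_Dq$ on $\Gamma$ and vanishes on the rest of $\RR\cap Q$. This proves the lemma.

\end{document}
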